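\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\J}{\mathsf{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}

\title{A short proof of the diffusion approximation of the\\ Multiclass Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ghazali, Ben Tahar and Ezzidani on the multiclass processor-sharing queue with Markovian feedback: in heavy traffic, the scaled measure of residual service times converges to a fixed vector of measures multiplied by a reflected Brownian motion. The hypotheses are theirs, namely renewal arrivals with $2+\theta$ moments, service times with $4+\theta$ moments, and an asymptotically invariant initial state. The proof uses neither fluid limits nor the single-class theorem. An appendix shows that the $4+\theta$ moment bounds can be replaced by convergence of the second moments of the service times and of the first moments of the initial service times.
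\end{abstract}

\section{Introduction}

A Multiclass Processor Sharing (MPS) queue has one server, which works at unit rate and divides its effort equally among the jobs present. Each job belongs to one of $K$ classes, and its class determines the law of its service time. When this service ends, a Markovian routing rule either removes the job or gives it a next class and a new service time. The state at time $t$ is a vector $\mu(t)$ of point measures, whose $k$th component has a unit atom at the residual service time of each class $k$ job. The diffusion approximation of $\mu(\cdot)$ in heavy traffic is due to Ghazali, Ben Tahar and Ezzidani \cite{GBE}. The purpose of this paper is to prove their theorem directly.

\subsection{Literature and contribution}

For one class without feedback, \cite{GPW} obtained the critical fluid limit, and \cite{PW04} proved that fluid solutions approach invariant states. From these two results, Gromoll \cite{Gromoll} derived the diffusion approximation under a $4+\theta$ moment condition. He followed the method of \cite{Bramson,Williams}, in which the diffusion time scale is covered by many shifted fluid-scaled paths, and these paths are shown to be precompact and close to fluid solutions. The same method is used for soft deadlines in \cite{GK} and for limited processor sharing in \cite{ZDZ}. Relative entropy gives another treatment of one of its steps, the long-time behavior of the fluid model \cite{PW16,MPW}. For one class and Poisson arrivals, \cite{LSZ} obtained the limit of the queue length under a second moment condition, using branching processes and excursion theory. The recent paper \cite{Loeser} concerns a different regime, the fluctuations of an overloaded queue with reneging.

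The fluid limit of the MPS queue is due to \cite{BJ}. The proof of the diffusion approximation in \cite{GBE} uses that result and applies Gromoll's theorem to the total service requirements of the jobs. It then carries out the shifted fluid method for a second descriptor, which counts future visits, and obtains limits for the internal flows. The collapse of $\mu$ is finally deduced from the uniform convergence of the multiclass fluid model, together with an adaptation of the single-class arguments. We know of no other proof of the theorem.

Our proof replaces these steps, and the single-class theory on which they rest, by a Riemann sum estimate (Proposition \ref{prop:conv}) and an elementary inequality for convolutions (Lemma \ref{lem:flat}). It needs no fluid model, no tightness of measure-valued processes, no Glivenko--Cantelli estimate and no key renewal theorem. The limit theorems that we import are the classical ones stated in Section \ref{sec:conditions}. The case of one class without feedback is included, so we also obtain a short proof of Gromoll's limit for the initial conditions considered here.

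\subsection{Methodology and results}

Theorem \ref{thm:main} states that, under the heavy traffic, moment and initial conditions \eqref{A1}--\eqref{A5},
\[
\mu^r(r^2\,\cdot)/r\Rightarrow \Delta^\nu W^*(\cdot),
\]
where $W^*$ is a reflected Brownian motion and $\Delta^\nu$ is a linear lifting map. The proof has three steps.

First, we attach to each job its whole itinerary, that is, the list of its successive classes and service times. Only external arrivals then need to be counted. The queue length, the workload and the tails of $\mu_k$ are all sums, over the jobs, of a function $f$ of the remaining itinerary. Write $X_f$ for such a sum divided by $r$.

Second, we measure time by the cumulative service per job, and let $y$ be the scaled queue length on this clock. Jobs arrive on this clock at a rate proportional to $y$. As long as $y$ stays below a level $L$, sorting the jobs by attained service therefore gives
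\[
X_f\approx F*y,
\]
with a deterministic integrable kernel $F$ that depends on $f$.

Third, when $X_f$ is the queue length, this relation reads $y\approx g*y$, and critical loading makes $g$ a probability density. A bounded function with this property varies slowly, so $X_f\approx (\int F)\,y$ for each $f$. All the sums are thus proportional to the workload, which is the state space collapse. Since the workload is tight, the same relation shows that a high level $L$ is unlikely to be reached. No separate bound on the queue length is needed.

Several ingredients are borrowed. Following a job along its route and counting its future visits comes from \cite{BJ,GBE}, and the workload limit is proved in the classical way, as in \cite{GBE}. The cumulative service clock goes back to Kitayev and Yashkov (see \cite[Section 1]{LSZ}). It was exploited by Grishechkin \cite{Gri}, and on this clock $X_f$ is a population counted with a random characteristic, in the sense of branching process theory. The exact convolution equation for fluid solutions is central to \cite{GPW,PW04,BJ}. Our bound for old jobs resembles the moment estimates of \cite{Gromoll} and \cite[Appendix B]{GBE}. Lemma \ref{lem:flat} is a stable form of the Choquet--Deny theorem \cite{CD}, proved with Mineka's device of extracting a fair coin from the steps of a random walk \cite{Mineka,Lindvall}. Our contribution is to obtain the convolution relation for the queue itself, on the whole diffusion horizon at once, and to deduce both the collapse and the queue length bound from it.

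\subsection{Organization of the paper}

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the theorem. The complete proof is in Section \ref{sec:proof}. Appendix \ref{app}, which is not used elsewhere, weakens the moment conditions.

\subsection{Notations}

We mostly keep the notation of \cite{GBE}. The set of classes is $\K=\{1,\dots,K\}$. Vectors are columns, except for $e=(1,\dots,1)$, and a prime denotes transposition. We write $\langle f,\xi\rangle=\int f\,d\xi$, $\chi(x)=x$, $\delta_x^+=1_{\{x>0\}}\delta_x$ and $\|h\|_T=\sup_{0\le t\le T}|h(t)|$. For an integrable $F$ on $\R_+$, put $(F*y)(s)=\int_0^\infty F(a)\,y(s-a)\,da$.

Let $\mathcal M$ be the space of finite Borel measures on $\R_+$, with weak convergence $\wto$. It is metrized by the Prokhorov distance: the infimum of the $\eps>0$ such that $\xi(C)\le\eta(C^\eps)+\eps$ and $\eta(C)\le \xi(C^\eps)+\eps$ for all closed $C$, where $C^\eps$ is the $\eps$-neighborhood of $C$. On $\mathcal M^K$ we use the maximum $\mathbf d$ of these distances. Path spaces carry the Skorohod $J_1$ topology, and $\Rightarrow$ denotes convergence in distribution. Convergence $\Rightarrow$ to a constant is thus convergence in probability. Limits are taken as $r\to\infty$ unless stated otherwise, and bounds that are uniform in $r$ are meant for large $r$.

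\section{The Multiclass Queueing Model}\label{sec:model}

\subsection{Primitive data and initial conditions}

The classes in a set $\mathcal A\subset\K$ receive external arrivals. For $k\in\mathcal A$, these are counted by a delayed renewal process $E_k$. Its first point is $u_k(1)>0$, and its later increments $u_k(i)\ge0$, $i\ge2$, have mean $1/\alpha_k$ and variance $a_k$. For $k\notin\mathcal A$ we set $E_k\equiv0$ and $\alpha_k=a_k=0$.

The service times $v_k(i)$ of class $k$ are i.i.d.\ with law $\nu_k$ on $(0,\infty)$, mean $\beta_k$ and variance $b_k<\infty$. The routing decisions $\varphi^k(i)$ of class $k$ are i.i.d. Each equals $l\in\K$ with probability $p_{kl}$, and otherwise sends the job out of the system. The matrix $P=(p_{kl})$ has spectral radius less than one. At time zero there are $Z_k(0)$ jobs in class $k$, whose service times $v^0_k(i)$ are i.i.d.\ with law $\nu_k^0$ on $(0,\infty)$. All these primitives are mutually independent. Define
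\begin{gather*}
Q=(I-P')^{-1},\qquad \lambda=Q\alpha,\qquad \rho=\sum_k\lambda_k\beta_k,\qquad \nu_k^e(dx)=\beta_k^{-1}\nu_k((x,\infty))\,dx,\\
M=\mathrm{diag}\{\beta_k\},\qquad M^{(2)}=\mathrm{diag}\{\langle\chi^2,\nu_k\rangle\},\qquad \Lambda=\mathrm{diag}\{\lambda_k\},\\
\Sigma=\mathrm{diag}\{b_k\},\qquad \Pi=\mathrm{diag}\{\alpha_k^3a_k\},\qquad H^k_{lj}=p_{kl}\,(1_{\{l=j\}}-p_{kj}).
\end{gather*}

\subsection{Queueing equations}

Let $A_k(t)$ and $D_k(t)$ count the entries into class $k$ and the completions in class $k$ during $(0,t]$. Let $t_k(i)$ be the time of the $i$th entry, and let $Z=Z(0)+A-D$ be the vector of queue lengths. Then
\begin{gather}
A_k(t)=E_k(t)+\sum_{l\in\K}\sum_{i=1}^{D_l(t)}1_{\{\varphi^l(i)=k\}},\qquad
S(t)=\int_0^t\frac{du}{\max(eZ(u),1)},\label{eq:S}\\
\mu_k(t)=\sum_{i=1}^{Z_k(0)}\delta^+_{v_k^0(i)-S(t)}+\sum_{i=1}^{A_k(t)}\delta^+_{v_k(i)-S(t)+S(t_k(i))},\qquad Z_k(t)=\langle1,\mu_k(t)\rangle .
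\end{gather}
A job present throughout $[t,t']$ receives the service $S(t')-S(t)$. In \cite{GBE} the function $S$ is frozen while the system is empty, whereas here it keeps running. This does not change $\mu$, since no job is present at those times, and it makes $S$ strictly increasing.

\section{Heavy traffic results}\label{sec:results}

\subsection{Scaling}

We take a sequence of MPS queues, indexed by $r\to\infty$, with the same sets $\K$ and $\mathcal A$. Objects attached to the $r$th queue carry a superscript $r$. From now on, parameters without a superscript are those of the limit. The diffusion-scaled state is
\[
\widehat\mu^r(t)=\mu^r(r^2t)/r .
\]

\subsection{Heavy traffic conditions}\label{sec:conditions}

The limiting data are vectors $\alpha,a,\bar Z(0)\in\R_+^K$, a routing matrix $P$ with spectral radius less than one, laws $\nu_k$ on $(0,\infty)$ with means $\beta_k$ and finite variances $b_k$, and atomless laws $\nu_k^0$. We assume that, for some $\theta>0$, $\sigma\in\R$ and $c\ge0$,
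\begin{gather}
(\alpha^r,a^r)\to(\alpha,a),\qquad \E u_k^r(1)/r\to0,\qquad \limsup_r\E\,u_k^r(2)^{2+\theta}<\infty\quad(k\in\mathcal A),\label{A1}\\
P^r\to P,\qquad \nu^r\wto\nu,\qquad (\beta^r,b^r)\to(\beta,b),\label{A2}\\
r(1-\rho^r)\to\sigma,\label{A3}\\
Z^r(0)/r\Rightarrow\bar Z(0),\qquad \nu^{0,r}\wto\nu^0,\qquad \bar Z_k(0)\,\nu_k^0=c\,\lambda_k\beta_k\,\nu_k^e\quad(k\in\K),\label{A4}\\
\limsup_r\,\langle\chi^{4+\theta},\nu_k^r+\nu_k^{0,r}\rangle<\infty\quad(k\in\K).\label{A5}
\end{gather}
These are the conditions of \cite[Section 3.2]{GBE}, with two redundant ones omitted. They imply $\rho=1$. The last part of \eqref{A4} says that the limiting initial state, which may be zero, lies on the invariant manifold.

We use the continuous mapping, random time change and converging together theorems \cite{Billingsley}, and the following classical facts \cite{Billingsley,Prokhorov,IW}. In the first two, $\xi_1^r,\xi_2^r,\dots$ are i.i.d.\ for each $r$, and $\Xi^r(n)=r^{-1}\sum_{i\le n}(\xi_i^r-\E\xi_1^r)$.
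\begin{itemize}
\item[(T1)] If the $\xi_1^r$ are uniformly integrable, then $\max_{n\le Cr}\E|\Xi^r(n)|\to0$ for every $C$.
\item[(T2)] If the $(\xi_1^r)^2$ are uniformly integrable and $\mathrm{Var}\,\xi_1^r\to v\ge0$, then $\Xi^r(\lfloor r^2\cdot\rfloor)$ converges in distribution to a driftless Brownian motion with variance $v$.
\item[(T3)] Under \eqref{A1}, $\widehat E_k^r(t)=(E_k^r(r^2t)-\alpha_k^rr^2t)/r$ converges in distribution to a driftless Brownian motion with variance $\alpha_k^3a_k$.
\end{itemize}

\subsection{Main result}

\begin{definition}
The lifting map $\Delta^\nu:\R_+\to\mathcal M^K$ is
\[
\Delta^\nu w=\frac{w}{\kappa}\,M\Lambda\nu^e,\qquad\text{where}\quad \kappa=e\left(\tfrac12M^{(2)}+MP'QM\right)\lambda>0 .
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 3.1]{GBE}}]\label{thm:main}
For a sequence of MPS queues satisfying \eqref{A1}--\eqref{A5},
\[
\widehat\mu^r(\cdot)\Rightarrow\Delta^\nu W^*(\cdot)\quad\text{in }\mathbf D([0,\infty),\mathcal M^K).
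\]
Here $W^*$ is a reflected Brownian motion started from $e(M^0+MP'Q)\bar Z(0)$, where $M^0=\mathrm{diag}\{\langle\chi,\nu_k^0\rangle\}$. Its drift is $-\sigma$ and its variance is
\[
\Gamma=e\Big(\Lambda\Sigma+MQ\Big(\Pi+\sum_{k}\lambda_kH^k\Big)Q'M\Big)e'.
\]
\end{theorem}

\section{Proof of the main result}\label{sec:proof}

\subsection{Mapping to a queue of itineraries}\label{sec:itin}

An \emph{itinerary} is a finite list $\omega=((k_1,v_1),\dots,(k_N,v_N))$ of classes and positive service times. The empty list $\varnothing$ is allowed. We give the set of itineraries the topology of a disjoint union of copies of $(0,\infty)^N$, one for each route $(k_1,\dots,k_N)$. Put
\[
V_n=v_1+\dots+v_n,\qquad V=V_N,\qquad Y=N+V.
\]
After an amount $a\ge0$ of service, the remaining itinerary is
\[
R_a\omega=((k_n,V_n-a),(k_{n+1},v_{n+1}),\dots,(k_N,v_N))\quad\text{if }V_{n-1}\le a<V_n,
\]
and $R_a\omega=\varnothing$ if $a\ge V$. Note that $R_sR_a=R_{s+a}$.

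Let $\J_k$ be the law of the itinerary whose route is the Markov chain with matrix $P$ started at $k$, and whose service times, given the route, are independent with laws $\nu_{k_n}$. Replacing the law of $v_1$ by $\nu_k^0$ or by $\nu_k^e$ defines $\J_k^0$ and $\J_k^e$. Set
\[
\J=\sum_k\alpha_k\J_k,\qquad \pi=\sum_k\lambda_k\beta_k\J_k^e ,
\]
and define $\J_k^r$, $\J_k^{0,r}$ and $\J^r$ in the same way from the $r$th data. The total mass of $\pi$ is $\rho=1$, and \eqref{A4} gives
\begin{equation}\label{eq:init}
\sum_k\bar Z_k(0)\,\J_k^0=c\,\pi .
\end{equation}

We realize the $r$th queue by giving independent itineraries to the jobs, with law $\J_k^r$ for an external arrival to class $k$ and $\J_k^{0,r}$ for an initial job of class $k$. This does not change the law of $\mu^r$. Indeed, condition on $E^r$ and $Z^r(0)$, and run either construction event by event, with a fixed rule for ties. Whenever a service time or a routing decision is needed, the past selects a variable that has not yet been read. That variable is independent of the past and has the same law in both constructions.

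Let job $i$ have itinerary $\omega_i$ and enter the system at time $U_i$, where $U_i=0$ exactly for the initial jobs. Its \emph{age} at time $t\ge U_i$ is $S^r(t)-S^r(U_i)$. For a function $f$ with $f(\varnothing)=0$, define
\[
X_f^r(t)=\frac1r\sum_{i:\,U_i\le t}f\big(R_{S^r(t)-S^r(U_i)}\,\omega_i\big),\qquad
F(a)=\langle f\circ R_a,\J\rangle,\qquad F^r(a)=\langle f\circ R_a,\J^r\rangle .
\]
Jobs that have left contribute nothing to $X^r_f$. We call $F$ the \emph{kernel} of $f$.

\begin{lemma}\label{lem:mom}
For each $k$ we have $\J_k^r\wto\J_k$ and $\J_k^{0,r}\wto\J_k^0$. Moreover, $\langle Y^{4+\theta},\J_k^r+\J_k^{0,r}\rangle$ is bounded in $r$.
\end{lemma}

\begin{proof}
The probability of each route converges, and so does the product law of the service times along it. The limiting route probabilities sum to one, so weak convergence follows. Choose $n$ such that all row sums of $P^n$ are below $1/2$. The same holds for $(P^r)^n$ when $r$ is large, and then $\{N>jn\}$ has probability at most $2^{-j}$. By Minkowski's inequality and \eqref{A5}, the conditional mean of $Y^{4+\theta}$ given the route is at most $CN^{4+\theta}$.
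\end{proof}

\begin{lemma}\label{lem:occ}
If $f\ge0$ is measurable and $f(\varnothing)=0$, then $\int_s^\infty F(a)\,da=\langle f\circ R_s,\pi\rangle$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Replacing $f$ by $f\circ R_s$, we may take $s=0$. Splitting the integral according to the visit in progress gives
\[
\int_0^\infty f(R_a\omega)\,da=\sum_{n=1}^N\int_0^{v_n}f\big((k_n,x),(k_{n+1},v_{n+1}),\dots,(k_N,v_N)\big)\,dx .
\]
Given $N\ge n$ and $k_n=k$, the itinerary from the $n$th visit onward has law $\J_k$. By the definition of $\nu_k^e$, the $n$th term then has mean $\beta_k\langle f,\J_k^e\rangle$. Finally, $\sum_{n\ge1}\J(N\ge n,\,k_n=k)=(Q\alpha)_k=\lambda_k$.
\end{proof}

Let $\mathcal F$ be the family that consists of $f_0=1_{\{N\ge1\}}$, of $V$, and of the functions
\[
f^j_{k,x}(\omega)=\#\{n\ge j:\ k_n=k,\ v_n>x\},\qquad j\in\{1,2\},\quad k\in\K,\quad x\ge0,\quad \nu_k(\{x\})=0 .
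\]
These give the queue length, the scaled workload $\widehat W^r$ (future visits included), and the tails of the state:
\begin{equation}\label{eq:obs}
\frac{eZ^r(t)}r=X^r_{f_0}(t),\qquad \widehat W^r(t):=X^r_V(r^2t),\qquad \frac{\mu_k^r(t)((x,\infty))}r=X^r_{f^1_{k,x}}(t)-X^r_{f^2_{k,x}}(t).
\end{equation}
We have $f_0\circ R_a=1_{\{V>a\}}$, $V\circ R_a=(V-a)^+$, and
\[
f^1_{k,x}\circ R_a=\sum_{n=1}^N1_{\{k_n=k,\ v_n>x,\ V_n>a+x\}},\qquad
f^2_{k,x}\circ R_a=\sum_{n=2}^N1_{\{k_n=k,\ v_n>x,\ V_{n-1}>a\}} .
\]
Hence, for every $f\in\mathcal F$,
\begin{equation}\label{eq:mono}
f\circ R_a\ \text{ is nonincreasing in }a,\qquad 0\le f\circ R_a\le Y1_{\{Y>a\}} .
\end{equation}
In particular $\int F\le\langle Y^2,\J\rangle<\infty$. The formulas also show that $f\circ R_a$ is continuous except where $(k_n,v_n)=(k,x)$ or $V_n\in\{a,a+x\}$ for some $n\ge1$. This set is $\J$-null for all but countably many $a$. It is $\J_l^0$-null for every $a$ and $l$, because $\nu_l^0$ has no atoms. Lemma \ref{lem:mom} therefore yields
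\begin{equation}\label{eq:Fconv}
F^r(a)\to F(a)\ \text{ for a.e.\ }a,\qquad
\langle f\circ R_a,\J_l^{0,r}\rangle\to\langle f\circ R_a,\J_l^0\rangle\ \text{ for all }a\ge0,\ l\in\K .
\end{equation}

\subsection{The input and the workload}

The next two lemmas concern only the primitives. The first describes the initial jobs, and the second the external arrivals.

\begin{lemma}\label{lem:init}
For $f\in\mathcal F$,
\[
\sup_{s\ge0}\Big|\frac1r\sum_{i:\,U_i=0}f(R_s\omega_i)-c\int_s^\infty F(a)\,da\Big|\Rightarrow0 .
\]
\end{lemma}

\begin{proof}
Fix $s$. By (T1), \eqref{A4} and \eqref{eq:Fconv}, the normalized sum converges in probability to $\sum_k\bar Z_k(0)\langle f\circ R_s,\J_k^0\rangle$. This equals $c\int_s^\infty F$ by \eqref{eq:init} and Lemma \ref{lem:occ}. The sums are nonnegative and nonincreasing in $s$, and the limit is continuous and vanishes at infinity. Convergence on finite grids thus implies uniform convergence.
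\end{proof}

\begin{lemma}\label{lem:input}
Let $\psi$ be a measurable function of the itinerary such that, for each $k$, $\psi^2$ is uniformly integrable under the laws $\J_k^r$. Put
\[
G^r_\psi(t)=\frac1r\sum_{i:\,0<U_i\le r^2t}\psi(\omega_i)-rt\,\langle\psi,\J^r\rangle .
\]
\begin{itemize}
\item[(i)] If the mean and variance of $\psi$ under $\J_k^r$ tend to $m_k$ and $\gamma_k$ for each $k$, then $G_\psi^r$ converges in distribution to a driftless Brownian motion with variance $\sum_k(\alpha_k\gamma_k+m_k^2\alpha_k^3a_k)$.
\item[(ii)] In all cases, for fixed $T,L>0$,
\[
\eps^r_\psi:=\sup\big\{|G^r_\psi(t)-G^r_\psi(t')|:\ t,t'\in[0,T],\ |t-t'|\le L/r\big\}\Rightarrow0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega_{k,i}$ be the itinerary of the $i$th external arrival to class $k$. Then
\[
G^r_\psi(t)=\sum_{k\in\mathcal A}\bigg(\frac1r\sum_{i\le E_k^r(r^2t)}\big(\psi(\omega_{k,i})-\langle\psi,\J_k^r\rangle\big)+\langle\psi,\J_k^r\rangle\,\widehat E_k^r(t)\bigg).
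\]
Part (i) follows from (T2), (T3), independence, and the time change $E_k^r(r^2t)/r^2\Rightarrow\alpha_kt$. Every subsequence has a further subsequence along which the means and variances converge. Along it $G_\psi^r$ has a continuous limit, which proves (ii).
\end{proof}

\begin{proposition}\label{prop:work}
Under \eqref{A1}--\eqref{A5}, $\widehat W^r\Rightarrow W^*$. Moreover, $\langle V,\pi\rangle=\kappa$.
\end{proposition}

\begin{proof}
Let $m_k$ and $\gamma_k$ be the mean and variance of $V$ under $\J_k$. Conditioning on the first routing decision gives
\[
m_k=\beta_k+(Pm)_k,\qquad \gamma_k=b_k+m'H^km+(P\gamma)_k .
\]
Hence $m'=eMQ$ and $\alpha'\gamma=\sum_k\lambda_k(b_k+m'H^km)$, so that $\alpha'\gamma+m'\Pi m=\Gamma$. Since $(Pm)'=eMP'Q$, we also get
\[
\langle V,\pi\rangle=\sum_k\lambda_k\Big(\tfrac12\langle\chi^2,\nu_k\rangle+\beta_k(Pm)_k\Big)=\kappa,\qquad
\sum_k\bar Z_k(0)\langle V,\J_k^0\rangle=W^*(0).
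\]
Thus $\widehat W^r(0)\Rightarrow c\langle V,\pi\rangle=W^*(0)$ by Lemmas \ref{lem:init} and \ref{lem:occ} and \eqref{eq:init}. The formula for $m$, applied to the $r$th data, gives $\langle V,\J^r\rangle=eM^rQ^r\alpha^r=\rho^r$.

The server works at unit rate whenever the workload is positive. So $\widehat W^r$ is the image of
\[
t\mapsto\widehat W^r(0)+G_V^r(t)-r(1-\rho^r)\,t
\]
under the continuous reflection map $h\mapsto h(\cdot)+\sup_{u\le\cdot}(-h(u))^+$. By Lemma \ref{lem:mom}, part (i) of Lemma \ref{lem:input} applies to $\psi=V$. Together with \eqref{A3}, this proves the convergence.
\end{proof}

\subsection{The convolution equation}

We now express each $X_f^r$ in terms of the queue length. Fix $T>0$ and $L>c$, and take $r\ge1/L$. Set
\[
\tau^r=\min\big(r^2T,\ \inf\{t\ge0:\ eZ^r(t)>Lr\}\big),\qquad s^r=S^r(\tau^r).
\]
As $S^r$ is continuous and strictly increasing, we can define $y^r$ on $(-\infty,s^r]$ by
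\[
y^r(S^r(t))=\frac{\max(eZ^r(t),1)}{r}\quad(0\le t\le\tau^r),\qquad y^r(s)=c\quad(s<0).
\]
Then $0\le y^r\le L$ on $(-\infty,s^r)$, and by \eqref{eq:S},
\begin{equation}\label{eq:inverse}
(S^r)^{-1}(s)=r\int_0^sy^r(u)\,du\qquad(0\le s\le s^r).
\end{equation}

\begin{proposition}\label{prop:conv}
Under \eqref{A1}--\eqref{A5}, for every $f\in\mathcal F$,
\[
\sup_{0\le t\le\tau^r}\big|X_f^r(t)-(F*y^r)(S^r(t))\big|\Rightarrow0 .
\]
\end{proposition}

\begin{proof}
Let $t\le\tau^r$, and write $s=S^r(t)$ and $z(u)=y^r(s-u)1_{\{u\le s\}}$. Then $0\le z\le L$ on $(0,\infty)$, and
\[
(F*y^r)(s)=c\int_s^\infty F+\int_0^\infty Fz .
\]
By Lemma \ref{lem:init}, the first term accounts for the initial jobs, uniformly in $t$. It remains to compare the contribution of the external jobs with $\int_0^\infty Fz$. All sums over jobs below run over external jobs.

Let $0\le a<a'\le a+1$. A job has its age in $[a,a')$ exactly when $s-a'<S^r(U_i)\le s-a$. By \eqref{eq:inverse}, this means that $U_i$ lies in a certain interval $(t_1,t_2]\subset[0,r^2T]$ of length $r\int_a^{a'}z\le rL$. So, for any $\psi$ as in Lemma \ref{lem:input},
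\begin{equation}\label{eq:cell}
\bigg|\frac1r\sum_{i:\ \text{age in }[a,a')}\psi(\omega_i)-\langle\psi,\J^r\rangle\int_a^{a'}z\bigg|\le\eps^r_\psi .
\end{equation}
This bound holds path by path, for all $t$, $a$ and $a'$ at once. The dependence of $S^r$ on the itineraries therefore plays no role. Fix integers $B,n\ge1$.

\medskip\noindent\emph{Jobs of age less than $B$.} Put $\psi_j=f\circ R_{j/n}$. By \eqref{eq:mono}, a job with age in $[j/n,(j+1)/n)$ contributes between $\psi_{j+1}(\omega_i)/r$ and $\psi_j(\omega_i)/r$ to $X_f^r(t)$. By \eqref{eq:cell}, up to an error $\sum_{j=0}^{Bn}\eps^r_{\psi_j}$, the total contribution of these jobs lies between
\[
\sum_{j=0}^{Bn-1}F^r\Big(\frac{j+1}n\Big)\int_{j/n}^{(j+1)/n}z\qquad\text{and}\qquad
\sum_{j=0}^{Bn-1}F^r\Big(\frac jn\Big)\int_{j/n}^{(j+1)/n}z .
\]
Since $F^r$ is nonincreasing, these two sums enclose $\int_0^BF^rz$. By telescoping, they differ by at most $LF^r(0)/n$.

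\medskip\noindent\emph{Jobs of age at least $B$.} Let $p=1+\theta/4$ and $\psi=Y^{1+p}$. Since $2(1+p)<4+\theta$, Lemma \ref{lem:input} applies to $\psi$. By \eqref{eq:mono}, $f\circ R_a\le j^{-p}\psi$ for $a\ge j\ge1$. Applying \eqref{eq:cell} to the intervals $[j,j+1)$, we see that these jobs contribute at most
\begin{equation}\label{eq:old}
\big(L\langle\psi,\J^r\rangle+\eps^r_\psi\big)\sum_{j\ge B}j^{-p}.
\end{equation}

Altogether, the contribution of the external jobs differs from $\int_0^\infty Fz$ by at most
\[
\sum_{j=0}^{Bn}\eps^r_{\psi_j}+L\int_0^B|F^r-F|+\frac{LF^r(0)}n+L\int_B^\infty F+\big(L\langle\psi,\J^r\rangle+\eps^r_\psi\big)\sum_{j\ge B}j^{-p},
\]
which does not depend on $t$. Both $F^r(0)$ and $\langle\psi,\J^r\rangle$ are bounded in $r$. As $r\to\infty$, the finitely many terms $\eps^r$ vanish in probability, and $\int_0^B|F^r-F|\to0$ by \eqref{eq:Fconv} and bounded convergence. Then let $B,n\to\infty$.
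\end{proof}

\subsection{Approximate solutions vary slowly}

The following lemma is deterministic. In it, $\|\cdot\|$ is the supremum norm on $(-\infty,s^*]$.

\begin{lemma}\label{lem:flat}
Let $g$ be a nonincreasing probability density on $\R_+$, let $F\ge0$ be integrable on $\R_+$, and let $L,\eps>0$. There is a constant $C=C(g,F,L,\eps)$ such that
\[
\Big\|F*y-y\int_0^\infty F\Big\|\le C\,\|y-g*y\|+\eps
\]
for every $s^*\in\R$ and every measurable $y:(-\infty,s^*]\to\R$ with $|y|\le L$ on $(-\infty,s^*)$.
\end{lemma}

\begin{proof}
Extend $g$ by zero to $\R$. Let $g_n$ be its $n$th convolution power, and put
\[
d_n(a)=\int_\R|g_n(u-a)-g_n(u)|\,du\le2 .
\]
Convolution with $g$ does not increase $\|\cdot\|$, so telescoping gives $\|y-g_n*y\|\le n\|y-g*y\|$. Also, $|(g_n*y)(s-a)-(g_n*y)(s)|\le Ld_n(a)$. Hence
\[
|y(s-a)-y(s)|\le2n\|y-g*y\|+Ld_n(a)\qquad(s\le s^*,\ a\ge0).
\]
Multiply by $F(a)$ and integrate. The lemma follows, with $C=2n\int F$, once $n$ is such that $L\int Fd_n\le\eps$. By dominated convergence, it suffices to show that $d_n(a)\to0$ as $n\to\infty$ for each $a>0$.

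Since $d_n$ is subadditive, we may take $a$ so small that $q=\int_a^\infty g>0$. Consider the probability density $h(u)=q^{-1}g(u+a)1_{\{u\ge0\}}$. We have $qh(\cdot-a)\le g$, and also $qh\le g$ because $g$ is nonincreasing. Therefore
\[
g=q\,h*\tfrac12(\delta_0+\delta_a)+(1-q)\,\tilde h
\]
for some probability density $\tilde h$. Expand $g_n$ by the binomial formula. The $j$th term has as a convolution factor the law of $a$ times a Binomial$(j,\frac12)$ variable. By unimodality, the difference between this law and its translate by $a$ has total variation norm equal to twice its largest atom. Convolution with a probability measure does not increase that norm, so
\[
d_n(a)\le\sum_{j=0}^n\binom njq^j(1-q)^{n-j}\cdot2^{1-j}\binom j{\lfloor j/2\rfloor}.
\]
The factor $2^{1-j}\binom j{\lfloor j/2\rfloor}$ tends to zero as $j\to\infty$, and a Binomial$(n,q)$ variable tends to infinity in probability. Thus $d_n(a)\to0$.
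\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part 1: Collapse up to time $\tau^r$.}
The kernel of $f_0$ is $g(a)=\J(V>a)$. It is nonincreasing, and $\int g=\langle f_0,\pi\rangle=1$ by Lemma \ref{lem:occ}. We have $|y^r(S^r(t))-X^r_{f_0}(t)|\le1/r$ for $t\le\tau^r$, and $y^r=g*y^r=c$ on $(-\infty,0)$. Proposition \ref{prop:conv}, applied to $f_0$, thus gives
\[
\sup_{s\le s^r}|y^r(s)-(g*y^r)(s)|\Rightarrow0 .
\]
Now let $f\in\mathcal F$, and recall that $\int F=\langle f,\pi\rangle$. Apply Lemma \ref{lem:flat} to each path of $y^r$. Its constant is not random and $\eps$ is arbitrary, so Proposition \ref{prop:conv} yields
\begin{equation}\label{eq:stopped}
\sup_{0\le t\le\tau^r}\big|X_f^r(t)-\langle f,\pi\rangle\,y^r(S^r(t))\big|\Rightarrow0 .
\end{equation}

\paragraph{Part 2: Removal of the stopping time.}
On $\{\tau^r<r^2T\}$ we have $y^r(s^r)\ge L$ by right continuity. By \eqref{eq:stopped} with $f=V$ and $t=\tau^r$, and by Proposition \ref{prop:work},
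\[
\limsup_r\PP(\tau^r<r^2T)\le\limsup_r\PP\big(\|\widehat W^r\|_T\ge\kappa L/2\big)\le\PP\big(\|W^*\|_T\ge\kappa L/2\big).
\]
The right side tends to zero as $L\to\infty$. Use \eqref{eq:stopped} for $f$ and for $V$ to eliminate $y^r$, and then let $L\to\infty$. This gives
\[
\sup_{0\le t\le T}\big|X_f^r(r^2t)-\kappa^{-1}\langle f,\pi\rangle\,\widehat W^r(t)\big|\Rightarrow0\qquad(f\in\mathcal F).
\]
Let $\eta_k=\kappa^{-1}\lambda_k\beta_k\nu_k^e$, so that $(\Delta^\nu w)_k=w\eta_k$. Since $f^1_{k,x}-f^2_{k,x}=1_{\{k_1=k,\,v_1>x\}}$, we obtain from \eqref{eq:obs} that
\begin{equation}\label{eq:tails}
\sup_{0\le t\le T}\big|\widehat\mu_k^r(t)((x,\infty))-\widehat W^r(t)\,\eta_k((x,\infty))\big|\Rightarrow0
\end{equation}
for every $x\ge0$ that is not an atom of $\nu_k$. This includes $x=0$.

\paragraph{Part 3: From tails to measures.}
Fix $k$ and $\eps>0$. Choose points $0=x_0<\dots<x_n$ that are not atoms of $\nu_k$, with gaps less than $\eps$ and with $\eta_k((x_n,\infty))<\eps$. Let $\delta^r$ be the largest of the suprema \eqref{eq:tails} at these points, so that $\delta^r\Rightarrow0$. For $t\le T$, the measures $\widehat\mu_k^r(t)$ and $\widehat W^r(t)\eta_k$ do not charge the origin. Their masses on each cell $(x_{j-1},x_j]$ differ by at most $2\delta^r$, and both have mass at most $\eps\|\widehat W^r\|_T+\delta^r$ beyond $x_n$. A cell that meets a closed set $C$ is contained in $C^\eps$. The Prokhorov distance between the two measures is therefore at most
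\[
\eps+\eps\|\widehat W^r\|_T+(2n+1)\delta^r .
\]
As $\|\widehat W^r\|_T$ is tight and $\eps$ is arbitrary, we have the state space collapse
\[
\sup_{0\le t\le T}\mathbf d\big(\widehat\mu^r(t),\Delta^\nu\widehat W^r(t)\big)\Rightarrow0\qquad\text{for every }T>0 .
\]
The map $\Delta^\nu$ is continuous, so $\Delta^\nu\widehat W^r\Rightarrow\Delta^\nu W^*$ by Proposition \ref{prop:work}. The converging together theorem completes the proof. \qed

\appendix

\section{Service times with two moments}\label{app}

The full strength of \eqref{A5} was used only in the bound \eqref{eq:old} for old jobs. A finer count of these jobs gives the following extension. For the queue length of a single-class queue with Poisson arrivals, a second moment was already known to suffice \cite{LSZ}.

\begin{theorem}\label{thm:two}
Assume \eqref{A1}--\eqref{A4}, and that $\langle\chi,\nu_k^{0,r}\rangle\to\langle\chi,\nu_k^0\rangle<\infty$ for each $k$. Then the conclusion of Theorem \ref{thm:main} holds.
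\end{theorem}

\begin{proof}
The weak convergences in Lemma \ref{lem:mom} and the geometric tail of $N$ do not use \eqref{A5}. Given the route, the conditional mean of $Y^2$ under $\J_k^r$ converges by \eqref{A2}, and it is at most $CN^2$. Hence $\langle Y^2,\J_k^r\rangle\to\langle Y^2,\J_k\rangle<\infty$, so $Y^2$ is uniformly integrable under the $\J_k^r$. In the same way, $Y$ is uniformly integrable under the $\J_k^{0,r}$. These two properties suffice for all of Section \ref{sec:proof} except \eqref{eq:old}.

Fix $k\in\mathcal A$ and $B=2^{j_0}$. Let $O^r(t)$ be the sum of $Y(\omega_i)/r$ over the external arrivals to class $k$ whose age at time $t$ lies in $[B,Y(\omega_i))$. By \eqref{eq:mono}, we can replace \eqref{eq:old} by the statement that
\begin{equation}\label{eq:old2}
\lim_{j_0\to\infty}\limsup_r\PP\Big(\sup_{t\le\tau^r}O^r(t)>\eps\Big)=0\qquad\text{for all }\eps>0 .
\end{equation}

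To prove it, fix $\delta>0$ and let $\ell=\lceil Cr\rceil$, where $C$ is large in terms of $\alpha$, $L$ and $T$. With probability tending to one, the external arrivals to class $k$ in $[0,r^2T]$ have three properties. There are at most $\ell r$ of them, every interval $(t_1,t_2]$ of length at most $Lr$ contains at most $\ell$ of them, and none has $Y>\delta r$. The first two follow from Lemma \ref{lem:input} with $\psi=1$. The third holds because $r^2\J_k^r(Y>\delta r)\to0$ by uniform integrability.

Say that a job has level $j$ if $2^{j-1}<Y\le2^j$, and let $q_j$ be the probability of this under $\J_k^r$. Divide the sequence $\omega_{k,1},\omega_{k,2},\dots$ into consecutive blocks of size $2^j\ell$. Let $\zeta_j$ be the largest number of level $j$ jobs in one of the first $\lceil r2^{-j}\rceil$ blocks. The number in each block is binomial, so Jensen's inequality gives
\[
\E\zeta_j\le\log\E\exp(\zeta_j)\le\log\lceil r2^{-j}\rceil+2^{j+1}\ell q_j\le(r2^{-j})^{1/2}+2^{j+1}\ell q_j .
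\]

Suppose that the three properties hold, and let $t\le\tau^r$. A level $j$ job counted in $O^r(t)$ satisfies $B<2^j<2\delta r$ and has age less than $2^j$. By \eqref{eq:inverse} it arrived during the last $2^jLr$ units of time. It is thus among the last $2^j\ell$ arrivals, and these meet at most two blocks. Consequently
\[
\sup_{t\le\tau^r}O^r(t)\le\frac2r\sum_{j:\ B<2^j<2\delta r}2^j\zeta_j .
\]
The mean of the right side is at most
\[
2\sum_{j:\ 2^j<2\delta r}\Big(\frac{2^j}r\Big)^{1/2}+\frac{4\ell}r\sum_{j>j_0}4^jq_j
\le10\sqrt\delta+\frac{16\ell}r\,\langle Y^21_{\{Y>B\}},\J_k^r\rangle .
\]
Apply Markov's inequality, and let $r\to\infty$, then $j_0\to\infty$, and then $\delta\to0$. This proves \eqref{eq:old2}.
\end{proof}

\section*{Index of Notation}

\begin{tabular}{lp{11cm}}
$\omega$, $R_a\omega$ & An itinerary, and what remains of it after service $a$\\
$N$, $V$, $Y$ & Number of visits, total service time, and their sum\\
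$\J_k$, $\J_k^0$, $\J_k^e$ & Itinerary laws from class $k$, with first service law $\nu_k$, $\nu_k^0$, $\nu_k^e$\\
$\J$, $\pi$ & $\sum_k\alpha_k\J_k$ and $\sum_k\lambda_k\beta_k\J_k^e$\\
$X_f^r$, $F$ & Scaled sum of $f$ over the remaining itineraries, and the kernel of $f$\\
$g$ & The kernel of the queue length, $g(a)=\J(V>a)$\\
$\kappa$ & $\langle V,\pi\rangle$, the denominator in the lifting map\\
$\tau^r$ & First time the queue length exceeds $Lr$, capped at $r^2T$\\
$y^r$ & Scaled queue length on the cumulative service clock
\end{tabular}

\begin{thebibliography}{99}

\bibitem{BJ} A. Ben Tahar and A. Jean-Marie. The fluid limit of the multiclass processor sharing queue. \emph{Queueing Syst.} 71 (2012), 347--404.

\bibitem{Billingsley} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.

\bibitem{Bramson} M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. \emph{Queueing Syst.} 30 (1998), 89--148.

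\bibitem{CD} G. Choquet and J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250 (1960), 799--801.

\bibitem{GBE} M. Ghazali, A. Ben Tahar and A. Ezzidani. The diffusion approximation of the Multiclass Processor Sharing queue. arXiv:2502.12824, 2025.

\bibitem{Gri} S. Grishechkin. On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Probab.} 24 (1992), 653--698.

\bibitem{Gromoll} H. C. Gromoll. Diffusion approximation for a processor sharing queue in heavy traffic. \emph{Ann. Appl. Probab.} 14 (2004), 555--611.

\bibitem{GK} H. C. Gromoll and \L. Kruk. Heavy traffic limit for a processor sharing queue with soft deadlines. \emph{Ann. Appl. Probab.} 17 (2007), 1049--1101.

\bibitem{GPW} H. C. Gromoll, A. L. Puha and R. J. Williams. The fluid limit of a heavily loaded processor sharing queue. \emph{Ann. Appl. Probab.} 12 (2002), 797--859.

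\bibitem{IW} D. L. Iglehart and W. Whitt. The equivalence of functional central limit theorems for counting processes and associated partial sums. \emph{Ann. Math. Statist.} 42 (1971), 1372--1378.

\bibitem{LSZ} A. Lambert, F. Simatos and B. Zwart. Scaling limits via excursion theory: interplay between Crump--Mode--Jagers branching processes and processor-sharing queues. \emph{Ann. Appl. Probab.} 23 (2013), 2357--2381.

\bibitem{Lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Dover, 2002.

\bibitem{Loeser} E. Loeser. Fluid and diffusion approximation of a multiclass proportional processor sharing queue with reneging and general distributions. arXiv:2609.06616, 2026.

\bibitem{Mineka} J. Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 25 (1973), 163--170.

\bibitem{MPW} J. A. Mulvany, A. L. Puha and R. J. Williams. Asymptotic behavior of a critical fluid model for a multiclass processor sharing queue via relative entropy. \emph{Queueing Syst.} 93 (2019), 351--397.

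\bibitem{Prokhorov} Yu. V. Prokhorov. Convergence of random processes and limit theorems in probability theory. \emph{Theory Probab. Appl.} 1 (1956), 157--214.

\bibitem{PW04} A. L. Puha and R. J. Williams. Invariant states and rates of convergence for a critical fluid model of a processor sharing queue. \emph{Ann. Appl. Probab.} 14 (2004), 517--554.

\bibitem{PW16} A. L. Puha and R. J. Williams. Asymptotic behavior of a critical fluid model for a processor sharing queue via relative entropy. \emph{Stoch. Syst.} 6 (2016), 251--300.

\bibitem{Williams} R. J. Williams. Diffusion approximations for open multiclass queueing networks: sufficient conditions involving state space collapse. \emph{Queueing Syst.} 30 (1998), 27--88.

\bibitem{ZDZ} J. Zhang, J. G. Dai and B. Zwart. Diffusion limits of limited processor sharing queues. \emph{Ann. Appl. Probab.} 21 (2011), 745--799.

\end{thebibliography}

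\end{document}
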